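\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.08in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bo}{\mathbf{0}}\newcommand{\one}{\mathbf{1}}
\newcommand{\bom}{\bm{\omega}}\newcommand{\bth}{\bm{\theta}}\newcommand{\bD}{\bm{\Delta}}
\newcommand{\X}{\mathcal{X}}\newcommand{\D}{\mathcal{D}}\newcommand{\cO}{\mathcal{O}}
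\newcommand{\E}{\mathbb{E}}\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Does Momentum Accelerate Continuous Greedy?\\[2mm]
\large Near-Optimal Adaptivity of Monotone Submodular Maximization over Matroids and Down-Closed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous greedy is the Frank Wolfe (FW) type method that attains the ratio $1-1/e$ for monotone submodular maximization. We determine, up to logarithmic factors, how many rounds of queries to the objective are needed to come within $\epsilon$ of this ratio in expectation. The constraint is known, and a round may contain polynomially many queries. For the multilinear extension over any compact, convex, down-closed subset of $[0,1]^d$ containing the unit vectors, a momentum variant of continuous greedy takes $\cO(\epsilon^{-1}\log d)$ rounds. No method accelerates on all such sets: $\Omega(1/\epsilon)$ rounds are necessary on a path polytope of dimension $\mathrm{poly}(1/\epsilon)$. On every matroid, however, a randomized momentum method takes only $\tilde{\cO}(1/\sqrt{\epsilon})$ rounds, with no dependence on a smoothness constant. We show that $\Omega(1/\sqrt\epsilon)$ rounds are necessary for partition matroids. For matroids, the exponent of $1/\epsilon$ was previously known to lie between $1/3$ and $3$.
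\end{abstract}

\section{Introduction}

This paper is about the number of sequential steps needed to approximate
\begin{align}\label{eq.prob}
 f^*=\max_{\bx\in\X} f(\bx)
\end{align}
where $f$ is monotone and DR-submodular, and $\X\subseteq[0,1]^d$ is convex, compact and down-closed. A maximizer is written $\bx^*$. The main example is the multilinear extension $f(\bx)=\E\,g(S)$ of a monotone submodular set function $g$, where $S$ contains each $i$ independently with probability $x_i$. If $\X$ is a matroid polytope, a fractional point can be rounded with no loss in expectation and no queries to $g$ \cite{ccpv}. Problem \eqref{eq.prob} then covers submodular welfare, maximum coverage and sensor placement. Polynomially many queries cannot beat the ratio $1-1/e$ by a constant \cite{nw}.

The standard way to reach this ratio is continuous greedy (CG) \cite{ccpv}, a FW type method that repeatedly adds a small multiple of the feasible point best aligned with the gradient. After $k$ iterations it falls short of $(1-1/e)f^*$ by $\cO(LD^2/k)$, where $L$ is the smoothness constant and $D$ the diameter \cite{bian}. For multilinear extensions, $LD^2/f^*$ can grow polynomially with $d$.

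Evaluating the objective is often the bottleneck, and evaluations can run in parallel. A natural cost is therefore the number of rounds of queries, called the \textit{adaptivity} \cite{bs}. In convex minimization, Li, Couti\~no, Giannakis and Leus \cite{afw} found that momentum leaves the general $\cO(1/k)$ rate of FW unchanged, but gives $\tilde{\cO}(1/k^2)$ on certain active norm ball constraints. They traced the difference to the stability of the momentum point, which in Nesterov's method \cite{nesterov} comes from a regularizer. We ask what momentum can do for CG once such a regularizer is allowed.

\subsection{Related works}

\textit{Algorithms with few rounds.} For a cardinality constraint, $\cO(\epsilon^{-2}\log d)$ rounds give the ratio $1-1/e-\epsilon$ \cite{brs1,cq1,en,fmz}. For matroids, the best bounds we know of are of order $\epsilon^{-3}\log^2 d$ \cite{brs2,cq2,env}. For $m$ explicit packing constraints, $\cO(\epsilon^{-2}\log(d/\epsilon)\log m)$ rounds suffice \cite{env}. We borrow from \cite{env} the idea of growing coordinates multiplicatively and valuing each increment by a gradient at a future point.

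\textit{Lower bounds.} A constant ratio requires $\Omega(\log d/\log\log d)$ rounds \cite{bs}. Li, Liu and Vondr\'ak \cite{llv} proved that $r$ rounds lose $\Omega(\min\{1/r,\log^2 d/r^3\})$ against $1-1/e$, for $r$ up to a small power of $d$. This gives $\Omega(\epsilon^{-1/3})$ rounds. Our instances follow their plan of hidden layers with a planted optimum, which builds on the symmetry gap \cite{vondrak}.

\textit{Momentum and averaged gradients.} Our method for general sets is a form of optimistic exponentiated gradient with a correction term \cite{sl,clw}. Gradients averaged along a ray appear in non-oblivious local search \cite{filmus,zhang} and in discrete gradient integrators \cite{qm}. Random step lengths appear in continuized acceleration \cite{even}. Acceleration has also been applied to explicitly given concave coverage problems \cite{flz}, whereas our objective is nonconcave and given by an oracle.

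\subsection{Our contributions}

Our main result is that the accelerated rate is attainable on \textit{every matroid}, for every monotone submodular function. Accelerated continuous greedy (ACG) reaches the expected ratio $1-1/e-\epsilon$ in $\cO(\epsilon^{-1/2}\log^5(d/\epsilon))$ rounds (Theorem \ref{thm.acc}). The exponent $1/2$ is optimal (Theorem \ref{thm.lbmat}).

On general down-closed convex sets containing the unit vectors, momentum continuous greedy (MCG) finds a fractional solution with this ratio in $\cO(\epsilon^{-1}\log d)$ rounds, however many facets $\X$ has (Theorem \ref{thm.gen}). The exponent $1$ is optimal, so acceleration is impossible in general (Theorem \ref{thm.lbgen}).

\begin{center}
\begin{tabular}{lccc}
\toprule
Constraint & Earlier upper bound & Earlier lower bound & This paper\\
\midrule
Matroid & $\tilde\cO(\epsilon^{-3})$ & $\Omega(\epsilon^{-1/3})$ & $\tilde\Theta(\epsilon^{-1/2})$\\
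Down-closed convex & $\tilde\cO(\epsilon^{-2}\log m)$ for $m$ inequalities & $\Omega(\epsilon^{-1/3})$ & $\tilde\Theta(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\end{center}

All bounds count rounds of queries to the objective. The set $\X$ is known, and convex programs over it are solved exactly at no charge. In particular, our subproblems are regularized rather than linear.

\textbf{Notation}. Vectors are bold. Inequalities, the minimum $\wedge$ and the positive part $(\cdot)_+$ act entrywise. The vector $\bx_A$ equals $\bx$ on $A$ and zero elsewhere, and $\be_i$ is a unit vector. A tilde hides powers of $\log(d/\epsilon)$.

\section{Preliminaries}

The following assumptions are in force throughout, with $d\ge2$ and $0<\epsilon\le1/10$.

\begin{assumption}\label{as.1}
(Monotone DR-Submodular Objective.) The function $f:[0,1]^d\to\mathbb R$ is twice continuously differentiable, $f(\bo)=0$, $\nabla f\ge\bo$, and all entries of $\nabla^2f$ are nonpositive.
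\end{assumption}
\begin{assumption}\label{as.2}
(Down-Closed Constraint Set.) The set $\X\subseteq[0,1]^d$ is convex and compact, contains $\be_1,\dots,\be_d$, and contains $\by$ whenever $\bo\le\by\le\bx\in\X$.
\end{assumption}
\begin{assumption}\label{as.3}
(Polynomial Range.) It holds that $f^*>0$ and $\|\nabla f(\bo)\|_\infty\le d^{\cO(1)}f^*$.
\end{assumption}

A \textit{query} returns $\nabla f$ at a point, with error at most $(\epsilon/d)^{C_0}f^*$ in each entry, for a large constant $C_0$. A \textit{round} is a batch of $\mathrm{poly}(d/\epsilon)$ queries. Suppose that $f$ is the multilinear extension of a nonzero monotone submodular $g$ with $g(\emptyset)=0$. All marginal values then lie in $[0,f^*]$, and Assumptions \ref{as.1} and \ref{as.3} hold. By Hoeffding's inequality, each round can be simulated by one round of value queries to $g$, with total failure probability at most $\epsilon$.

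As in measured CG \cite{fns}, we work with $F(\bx)=f(1-e^{-x_1},\dots,1-e^{-x_d})$ on $\mathbb R_+^d$. Its gradient is nonnegative and nonincreasing, and $F\le f$ on $\X$. Hence
\begin{align}\label{eq.dr}
 \ip{\nabla F(\bx+\by)}{\by}\le F(\bx+\by)-F(\bx)\le\ip{\nabla F(\bx)}{\by},\qquad\forall\,\bx,\by\ge\bo .
\end{align}
The point with entries $1-e^{-x_i}+e^{-x_i}x_i^*$ dominates $\bx^*$. The analogue of \eqref{eq.dr} for $f$ thus gives
\begin{align}\label{eq.key}
 r(\bx):=f^*-F(\bx)\le\ip{\nabla F(\bx)}{\bx^*},\qquad\forall\,\bx\ge\bo .
\end{align}
CG takes $\bx_{k+1}=\bx_k+h\bv_k$ with $\bv_k\in\argmax_{\bv\in\X}\ip{\nabla F(\bx_k)}{\bv}$. As $h\to0$, \eqref{eq.key} makes $e^tr(\bx)$ nonincreasing in the time $t=kh$. This yields the ratio $1-1/e$ at $t=1$.

We assume that a number $M\in[f^*,2f^*]$ is known. By Assumption \ref{as.3}, one query at $\bo$ leaves $\cO(\log d)$ guesses. We run them in parallel, discard runs that are infeasible or exceed their budget, and keep the best output. Values are compared by integrating the gradient along a ray. We prove errors $\cO(\epsilon)$ and then rescale $\epsilon$.

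\section{Connections between momentum and CG}

In \cite{afw}, momentum is read as optimizing an average of supporting hyperplanes. Three observations carry this reading over to \eqref{eq.prob}.

\textbf{Connection 1.} Although $F$ is not concave, \eqref{eq.key} supplies an affine function whose value at $\bx^*$ bounds $f^*$ from above. These bounds can be averaged. They hold at every $\bx\ge\bo$, so they may be collected away from the iterates.

\textbf{Connection 2.} Gradients only decrease along the path of CG, so the total variation of each entry is at most its initial value. This will replace smoothness. The regularizer that matches it is the weighted entropy
\[
 \D(\bw,\bv)=\sum_i\omega_i\Big(w_i\ln\frac{w_i}{v_i}-w_i+v_i\Big),\qquad\bom>\bo .
\]
We also write $\|\bw\|_\omega=\sum_i\omega_i|w_i|$. Let $\mathcal K\subseteq\mathbb R^d_+$ be convex and compact with a positive point, and let $V$ be concave and piecewise linear. If $\bu$ maximizes $V-\D(\cdot,\bv)$ over $\mathcal K$, the standard three-point inequality states that
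\begin{align}\label{eq.three}
 V(\bw)-\D(\bw,\bv)\le V(\bu)-\D(\bu,\bv)-\D(\bw,\bu),\qquad\forall\,\bw\in\mathcal K .
\end{align}
Suppose that $\Psi(\bc)=\max_{\bw\in\mathcal K}\{\ip{\bc}{\bw}-\D(\bw,\bv)\}$ is attained at $\bu$. Adding $\ip{\bc'-\bc}{\bw}$ to \eqref{eq.three} and maximizing the right side over $\bw\ge\bo$ gives
\begin{align}\label{eq.exp}
 \Psi(\bc')\le\Psi(\bc)+\sum_i\omega_iu_i\big(e^{(c_i'-c_i)/\omega_i}-1\big).
\end{align}

\textbf{Connection 3.} The Hessian is symmetric. If some marginal values fall quickly along the current direction, then adding those coordinates lowers the marginal value of that direction. So high curvature, which makes the momentum point unstable, also yields a stronger bound \eqref{eq.key} at a nearby point. ACG uses this gain to pay for the instability.

\section{CG benefits from momentum}\label{sec.main}

Both methods begin with a warm start that brings the gradient to the scale of $f^*$. All proofs are in the Appendix.

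\begin{lemma}\label{lem.warm}
In $\cO(\log d\,\log\frac1\epsilon)$ rounds one can find $t_0<1$, $\bx_0\in t_0\X$ and $\bar\bg\ge\frac Md\one$ such that
\[
 e^{t_0}r(\bx_0)\le(1+e\epsilon)f^*,\qquad\nabla F(\bx_0)\le\bar\bg,\qquad\ip{\bar\bg}{\bw}\le9M,\quad\forall\,\bw\in\X .
\]
\end{lemma}

\subsection{Convergence for general problems}

Along increasing iterates, $\bg_k$ denotes the entrywise minimum of the nonnegative lower estimates of $\nabla F$ obtained so far. Thus $\bg_k$ is nonincreasing, and it lies below $\nabla F(\bx_k)$ by at most twice the query error. MCG is given in Alg.~\ref{alg.mcg}.

\begin{algorithm}[h]
\caption{MCG}\label{alg.mcg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $t_0,\bx_0,\bar\bg$ from Lemma \ref{lem.warm}, $\bom=6\bar\bg$, $\bth_0=\bo$, $h=(1-t_0)/K$, $a_k=(1+h)^k$
\For{$k=0,1,\dots,K-1$}
\State $\bv_k=\argmax_{\bw\in\X}\ip{\bth_k+(3+a_k)\bg_k}{\bw}-\D(\bw,\one/d)$
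\State $\bx_{k+1}=\bx_k+h\bv_k$
\State $\bth_{k+1}=\bth_k+a_k\bg_{k+1}$
\EndFor
\State \textbf{Return:} $\bx_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.gen}
Under Assumptions \ref{as.1}--\ref{as.3}, MCG finds $\bx\in\X$ with $f(\bx)\ge(1-1/e-\epsilon)f^*$ in $\cO(\epsilon^{-1}\log d)$ rounds.
\end{theorem}

\textbf{Why is acceleration impossible in general?} In a general polytope, a change in one part of a solution can force a change in a second part, and so on along a chain. The objective can hide each link until the previous one is known.

\begin{theorem}\label{thm.lbgen}
There is $c>0$ such that the following holds for all large $R$. There is a directed acyclic graph with $d=R^{\cO(1)}$ edges, whose subsets of source--sink paths have convex hull $\X$ satisfying Assumption \ref{as.2}. For every randomized algorithm with fewer than $R$ rounds of at most $2^R$ value queries each, there is a monotone submodular $g$ for which the output $\bx\in\X$ and the multilinear extension $f$ satisfy $\E f(\bx)\le(1-1/e-c/R)f^*$.
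\end{theorem}

\subsection{Acceleration on matroids}

We now restrict the constraint.

\begin{assumption}\label{as.4}
The set $\X$ is the independence polytope of a matroid.
\end{assumption}

Let $\ell=\lceil\log_2(d/\epsilon)\rceil$. For a small absolute constant $c_1$, put
\[
 \kappa=\frac{c_1}{\ell^2},\quad h_0=\frac{\kappa\sqrt\epsilon}2,\quad\bom=\epsilon\kappa\bar\bg,\quad W=9\epsilon\kappa M,\quad\X_\epsilon=\frac\epsilon d\one+(1-\epsilon)\X\subseteq\X .
\]
Then $\|\bw\|_\omega\le W$ on $\X$, and $\omega_i\ge W/(9d)$.

Consider a time $t<1$, an iterate $\bx\ge\bx_0$, a momentum point $\bv\in\X_\epsilon$ and a step size $0<h\le h_0$. Let $\phi(\by)=e^t(F(\bx+h\by)-F(\bx))$. The parameters ensure that
\begin{align}\label{eq.scale}
 h\le\kappa,\qquad\bo\le h\nabla\phi\le\kappa\bom .
\end{align}
ACG averages gradients along a ray with direction $\by\ge\bo$ and shift $\bz\ge\bo$, using the weight $\psi(s)=(1+s)^{-3}$:
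\begin{align*}
 \bc(\by,\bz)&=\int_0^\infty\psi(s)\nabla\phi\big(s\by+(1+s)\bz\big)\,ds,\\
 m(\by,\bz)&=h\int_0^\infty\psi(s)\,\phi\big(s\by+(1+s)\bz\big)\,ds .
\end{align*}
Since $\int\psi=1/2$, averaging \eqref{eq.key} gives
\begin{align}\label{eq.cut}
 \frac h2e^tr(\bx)\le m(\by,\bz)+\ip{\bc(\by,\bz)}{\bx^*}.
\end{align}
The step has random length $hs$, where $\Pr(s>\sigma)=\psi(\sigma)e^{-h\sigma}$. Integrating by parts, the expected weighted gain in direction $\bu$ is
\begin{align}\label{eq.Phi}
 \Phi(\bu):=\E\big[e^{hs}\phi(s\bu)\big]=\int_0^\infty(h\psi-\psi')\,\phi(s\bu)\,ds=m(\bu,\bo)+\ip{\bc(\bu,\bo)}{\bu}.
\end{align}
The heavy tail of $\psi$ makes averages over stretched rays comparable. The next lemma is the core of the paper. It says that the gain \eqref{eq.Phi} can be made to match the regularized maximum of the bound \eqref{eq.cut}.

\begin{lemma}\label{lem.step}
Under Assumptions \ref{as.1}--\ref{as.4}, in $\cO(\ell^2)$ rounds one can find $\bar\bu\in\X_\epsilon$, vectors $\by,\bz\ge\bo$ and $\bar\bc\ge\bc(\by,\bz)$ such that
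\[
 m(\by,\bz)+\max_{\bw\in\X_\epsilon}\big\{\ip{\bar\bc}{\bw}-\D(\bw,\bv)\big\}\le\Phi(\bar\bu)+\cO(h\ell^2+\epsilon)W .
\]
\end{lemma}

The proof has three ingredients. On coordinates of low curvature, the direction is the fixed point of a contraction. Coordinates that need to exceed $2v_i$ are explored by doubling their caps. On a matroid, raising some caps never increases another coordinate, and this is the only use of Assumption \ref{as.4}. Finally, a shift $\bz$ removes the remaining curvature, and Connection 3 pays for it.

\begin{algorithm}[h]
\caption{ACG}\label{alg.acg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $t_0,\bx_0,\bar\bg$ from Lemma \ref{lem.warm}, $\bv_0=\frac\epsilon d\one$
\For{$k=0,1,\dots,K-1$}
\State Obtain $\bar\bu,\bar\bc$ from Lemma \ref{lem.step} at $(t_k,\bx_k,\bv_k)$ with $h=h_0(1-t_k)$
\State $\bv_{k+1}=\argmax_{\bw\in\X_\epsilon}\ip{\bar\bc}{\bw}-\D(\bw,\bv_k)$
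\State Draw $s$, and replace it by $0$ if $s\ge1/h_0$
\State $\bx_{k+1}=\bx_k+hs\bar\bu$, \ $t_{k+1}=t_k+hs$
\EndFor
\State \textbf{Return:} $\bx_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.acc}
Under Assumptions \ref{as.1}--\ref{as.4}, ACG finds $\bx\in\X$ with $\E f(\bx)\ge(1-1/e-\epsilon)f^*$ in
\[
 \cO\Big(\frac{\log^5(d/\epsilon)}{\sqrt\epsilon}\Big)\quad\text{rounds.}
\]
\end{theorem}

Deleting loops, sampling gradients and applying randomized pipage rounding \cite{ccpv} gives the discrete version.

\begin{corollary}
For a monotone submodular $g$ with $g(\emptyset)=0$ and a known matroid on $d$ elements, $\cO(\epsilon^{-1/2}\log^5(d/\epsilon))$ rounds of $\mathrm{poly}(d/\epsilon)$ value queries suffice to find an independent set whose expected value is at least $1-1/e-\epsilon$ times the optimum.
\end{corollary}

\textbf{No further acceleration.} The exponent in Theorem \ref{thm.acc} cannot be improved.

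\begin{theorem}\label{thm.lbmat}
There is $c>0$ such that, for all large $R$, some partition matroid on $d=R^{\cO(1)}$ elements has the following property. For every randomized algorithm with fewer than $R$ rounds of at most $2^R$ value queries each, there is a monotone submodular $g$ for which the output $\bx\in\X$ and the multilinear extension $f$ satisfy $\E f(\bx)\le(1-1/e-c/R^2)f^*$.
\end{theorem}

\section{Conclusions}

With a regularized momentum step, CG approaches the ratio $1-1/e$ at rate $\tilde\cO(1/k)$ in the number $k$ of rounds on the sets of Assumption \ref{as.2}, and at rate $\tilde\cO(1/k^2)$ on matroids. Both rates are optimal up to logarithmic factors. We have not optimized these factors or the number of queries per round, and we do not bound the parallel cost of the subproblems. The exponent for the intersection of two matroids remains open.

\begin{thebibliography}{99}\small
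\bibitem{brs1} E.~Balkanski, A.~Rubinstein, Y.~Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. \textit{SODA}, 2019.
\bibitem{brs2} E.~Balkanski, A.~Rubinstein, Y.~Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. \textit{STOC}, 2019.
\bibitem{bs} E.~Balkanski, Y.~Singer. The adaptive complexity of maximizing a submodular function. \textit{STOC}, 2018.
\bibitem{bian} A.~Bian, B.~Mirzasoleiman, J.~Buhmann, A.~Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. \textit{AISTATS}, 2017.
\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \textit{SIAM J. Comput.}, 2011.
\bibitem{cq1} C.~Chekuri, K.~Quanrud. Submodular function maximization in parallel via the multilinear relaxation. \textit{SODA}, 2019.
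\bibitem{cq2} C.~Chekuri, K.~Quanrud. Parallelizing greedy for submodular set function maximization in matroids and beyond. \textit{STOC}, 2019.
\bibitem{clw} L.~Chen, H.~Luo, C.-Y.~Wei. Impossible tuning made possible: A new expert algorithm and its applications. \textit{COLT}, 2021.
\bibitem{en} A.~Ene, H.~Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. \textit{SODA}, 2019.
\bibitem{env} A.~Ene, H.~Nguyen, A.~Vladu. Submodular maximization with matroid and packing constraints in parallel. \textit{STOC}, 2019.
\bibitem{even} M.~Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. \textit{NeurIPS}, 2021.
\bibitem{flz} M.~Fahrbach, M.~Liaee, M.~Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.
\bibitem{fmz} M.~Fahrbach, V.~Mirrokni, M.~Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. \textit{SODA}, 2019.
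\bibitem{fns} M.~Feldman, J.~Naor, R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. \textit{FOCS}, 2011.
\bibitem{filmus} Y.~Filmus, J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \textit{SIAM J. Comput.}, 2014.
\bibitem{afw} B.~Li, M.~Couti\~no, G.~B.~Giannakis, G.~Leus. How does momentum help Frank Wolfe? arXiv:2006.11116, 2020.
\bibitem{llv} W.~Li, P.~Liu, J.~Vondr\'ak. A polynomial lower bound on adaptive complexity of submodular maximization. \textit{STOC}, 2020.
\bibitem{murota} K.~Murota. \textit{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{nw} G.~Nemhauser, L.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \textit{Math. Oper. Res.}, 1978.
\bibitem{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \textit{Soviet Math. Dokl.}, 1983.
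\bibitem{qm} G.~Quispel, D.~McLaren. A new class of energy-preserving numerical integration methods. \textit{J. Phys. A}, 2008.
\bibitem{sl} J.~Steinhardt, P.~Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. \textit{ICML}, 2014.
\bibitem{vondrak} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \textit{SIAM J. Comput.}, 2013.
\bibitem{zhang} Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu, Y.~Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. \textit{ICML}, 2022.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs for general problems}

\subsection{Proof of Lemma \ref{lem.warm}}
\begin{proof}
Let $L=1+\lceil\log_2d\rceil$, and start from $\bx=\bo$, $t=0$. At step $j$, let $\bg_j$ be the gradient estimate at the current point. Let $Q_j$ be the set of probability vectors $\bq$ for which some $\bw\in\X$ satisfies $8Mq_i\le g_{j,i}w_i$ for all $i$. These sets are convex, compact and decreasing in $j$. Stop if $Q_j$ is empty. Otherwise let $\bq_j$ maximize the entropy $H$ over $Q_j$, and let $\bv_j$ maximize $\sum_iq_{j,i}\ln w_i$ over $\X$. Add $h_j\bv_j$ to $\bx$ and $h_j$ to $t$, where $h_j=(t+\epsilon)/(2L)$.

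Suppose that $Q_{j+1}\neq\emptyset$. Write $\bq=\bq_j$ and $\bq'=\bq_{j+1}$, and let $\bw$ witness $\bq'\in Q_{j+1}$. The optimality conditions for $\bq$ and $\bv_j$ give
\[
 \mathrm{KL}(\bq'\|\bq)\le H(\bq)-H(\bq'),\qquad\sum_{i:\,q_i>0}q_iw_i/v_{j,i}\le1 .
\]
Using Jensen's inequality twice, with sums over the support of $\bq'$,
\[
 \ln\frac{\ip{\bg_{j+1}}{\bv_j}}{8M}\ge\sum_iq_i'\ln\frac{v_{j,i}}{w_i}
 =-\mathrm{KL}(\bq'\|\bq)-\sum_iq_i'\ln\frac{q_iw_i}{q_i'v_{j,i}}\ge H(\bq')-H(\bq).
\]
The entropies decrease within $[0,\ln d]$. So at any moment, all but $L$ of the steps taken satisfy $\ip{\bg_{j+1}}{\bv_j}\ge4M$. The exceptions have total length at most $(t+\epsilon)/2$. By \eqref{eq.dr}, $F(\bx)\ge2M(t-\epsilon)$.

While $t\le1$ we have $F(\bx)\le M$, hence $t\le1/2+\epsilon$, and the next step keeps $t<1$. Since $t+\epsilon=\epsilon(1+\frac1{2L})^j$, the process stops after $\cO(L\log\frac1\epsilon)$ steps. At that point $\ip{\bg_j}{\bw}<8M$ on $\X$, so $\bar\bg=\bg_j+\frac Md\one$ has the required properties. Finally, $e^tr(\bx)\le e^t(1-t+\epsilon)f^*\le(1+e\epsilon)f^*$.
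\end{proof}

\subsection{Proof of Theorem \ref{thm.gen}}
\begin{proof}
Let $\Psi(\bc)=\max_{\bw\in\X}\{\ip\bc\bw-\D(\bw,\one/d)\}$, $\bm\Theta_k=\bth_k+3\bg_k$ and $\bD_k=\bg_k-\bg_{k+1}\ge\bo$. The point $\bv_k$ attains $\Psi(\bm\Theta_k+a_k\bg_k)$, and
\[
 \bm\Theta_{k+1}=\bm\Theta_k+a_k\bg_k-(3+a_k)\bD_k .
\]
We have $a_k\le3$, so $(3+a_k)\bD_k\le\bom$. Since $e^{-x}-1\le-x/2$ on $[0,1]$, \eqref{eq.exp} gives
\[
 \Psi(\bm\Theta_{k+1})\le\Psi(\bm\Theta_k+a_k\bg_k)-a_k\ip{\bD_k}{\bv_k}\le\Psi(\bm\Theta_k)+a_k\ip{\bg_{k+1}}{\bv_k}.
\]
Also $\Psi(\bm\Theta_0)\le27M$ and $\Psi(\bm\Theta_K)\ge\ip{\bth_K}{\bx^*}-54M(1+\ln d)$. Therefore
\[
 \sum_{k<K}a_k\ip{\bg_{k+1}}{\bx^*-\bv_k}\le\cO(f^*\log d).
\]
Write $r_k=r(\bx_k)$. By \eqref{eq.dr} and \eqref{eq.key},
\[
 (1+h)r_{k+1}-r_k\le h\ip{\bg_{k+1}}{\bx^*-\bv_k}+h\epsilon f^* .
\]
Multiplying by $a_k$ and summing yields $(1+h)^Kr_K\le r_0+\cO(h\log d+\epsilon)f^*$. Now $(1+h)^K\ge e^{1-t_0-h}$ and $\bx_K\in\X$. With $K=\lceil\epsilon^{-1}\ln d\rceil$, Lemma \ref{lem.warm} gives $r_K\le(1/e+\cO(\epsilon))f^*$.
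\end{proof}

\section{Proofs for matroids}

Fix $\beta=1/128$, $\alpha=\beta/8$, $\eta=\alpha(\epsilon/d)^2$ and $J=\lceil\log_2(1/\eta)\rceil=\cO(\ell)$. Until the end of the proof of Lemma \ref{lem.step}, implied constants do not depend on $c_1$.

The entries of $\bc(\by,\bz)$ are integrals of bounded monotone functions against a finite measure. So is
\[
 \Phi(\bu)=\int_0^\infty\Big(\psi(s)+\frac h{2(1+s)^2}\Big)\ip{\nabla\phi(s\bu)}\bu\,ds .
\]
Quadrature at polynomially many quantiles thus takes one round. It gives $\Phi(\bu)$ to within $\eta W$, and bounds $\bo\le\bc^-\le\bc\le\bc^+$ with $\bc^+-\bc^-\le\eta\bom$.

Let $\bq$ be a difference of two values of $\bc$, and let $\theta\ge\alpha$. We write $[\bq\succ\theta]$ for a set that contains every $i$ with $q_i>2\theta\omega_i$, and no $i$ with $q_i\le\theta\omega_i$. The estimates provide such a set.

\subsection{Properties of the averaged gradient}

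The map $\bc$ is nonincreasing in both arguments, and $h\bc\le\kappa\bom/2$ by \eqref{eq.scale}. Let
\[
 \mathbf H(\by)=-\int_0^\infty s\psi(s)\nabla^2\phi(s\by)\,ds .
\]
This symmetric nonnegative matrix is minus the Jacobian of $\bc(\cdot,\bo)$.

\begin{lemma}\label{lem.avg}
For $\by,\bz\ge\bo$ and $a\ge0$, the following hold.
\begin{enumerate}
\item[(i)] $\nabla\Phi(\by)\ge\bc(\bo,2\by)$ and $\mathbf H(\by)\by\le\bc(\by,\bo)-\bc(\bo,2\by)$.
\item[(ii)] $\bc(\bv/2,\bo)-\bc(\bo,4\bv)\le4\big(\bc(2\bv,\bo)-\bc(\bo,4\bv)\big)$.
\item[(iii)] $\nabla_{\bz}m(\by,\bz)\le2h\,\bc(\by,\bz)$.
\item[(iv)] $\bc(\by,a\by)-\bc(\by,a\by+\bz)\le(1+a)^2\big(\bc(\by,\bo)-\bc(\by,\bz)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu,\mu'$ be measures on $[0,\infty)$ of equal mass, with tail functions $T,T'$. For a bounded nonincreasing function $\gamma$, we have $\int\gamma\,d\mu-\int\gamma\,d\mu'=\int(T'-T)\,d(-\gamma)$. We apply this to entries of $\nabla\phi$ along rays.

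(i) Put $\bq=\int(-s\psi')\nabla\phi(s\by)\,ds$. Then $\nabla\Phi(\by)\ge\bq$ by \eqref{eq.Phi}, and integration by parts gives $\mathbf H(\by)\by=\bc(\by,\bo)-\bq$. On the ray $\sigma\by$, the measures defining $\bq$ and $\bc(\bo,2\by)$ have tails
\[
 \frac{1+3\sigma}{2(1+\sigma)^3}\le\frac12\min\{1,4/\sigma^2\}.
\]
Hence $\bq\ge\bc(\bo,2\by)$.

(ii) On the ray $\sigma\bv$, twice the tails for $\bc(\bv/2,\bo)$, $\bc(2\bv,\bo)$ and $\bc(\bo,4\bv)$ are
\[
 T_1=(1+2\sigma)^{-2},\qquad T_2=(1+\sigma/2)^{-2},\qquad T_3=\min\{1,16/\sigma^2\}.
\]
We need $T_3-T_1\le4(T_3-T_2)$. For $\sigma\le4$ this is the concavity of $1-(1+x)^{-2}$. For $\sigma\ge4$ it follows from $T_2\le T_3/4$.

(iii) The densities $(1+s)\psi$ and $2\psi$ have mass one, and their tails satisfy $(1+s)^{-1}\ge(1+s)^{-2}$.

(iv) Replacing $\bz$ by $(1+a)\bz$ can only increase the left side. The substitution $1+\sigma=(1+a)(1+s)$ then turns it into
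\[
 (1+a)^2\int_a^\infty\psi(\sigma)\big[\nabla\phi(\sigma\by)-\nabla\phi(\sigma\by+(1+\sigma)\bz)\big]d\sigma .
\]
The integrand is nonnegative, so we may extend the range to $[0,\infty)$.
\end{proof}

The next lemma is the known substitutes property of matroids \cite{murota}. We include its short proof.

\begin{lemma}\label{lem.subs}
Let $\bw$ and $\bw'$ maximize the same separable, strictly concave function over $\X_\epsilon$, subject to the caps $\bw\le\bb$ and $\bw'\le\bb'$, where $\bb\le\bb'$. If $b_i'=b_i$, then $w_i'\le w_i$.
\end{lemma}
\begin{proof}
By translating and scaling, we may replace $\X_\epsilon$ by $\X$. Suppose that $w_i'>w_i$. Recall that the sets whose rank constraints are tight at a point are closed under union and intersection.

If no $\bw$-tight set contains $i$, put $\bq=\be_i$. Otherwise let $T$ be the smallest $\bw$-tight set containing $i$, and $T'$ the largest $\bw'$-tight set avoiding $i$. Then
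\[
 \sum_{j\in T\setminus T'}w_j'\le\mathrm{rk}(T\cup T')-\mathrm{rk}(T')\le\mathrm{rk}(T)-\mathrm{rk}(T\cap T')\le\sum_{j\in T\setminus T'}w_j .
\]
So some $j\in T\setminus T'$ has $w_j'<w_j$, and we put $\bq=\be_i-\be_j$.

In both cases, $\bw+\tau\bq$ and $\bw'-\tau\bq$ are feasible for their respective problems when $\tau>0$ is small. By strict concavity, the sum of their objective values exceeds that of $\bw$ and $\bw'$. This is a contradiction.
\end{proof}

\subsection{Finding the direction}

Let $N=[\bc(2\bv,\bo)-\bc(\bo,4\bv)\succ\beta]$ be the coordinates of high curvature, and let $S$ be the others. For $\bv/2\le\by\le2\bv$ and $i\in S$, Lemma \ref{lem.avg}(i) and (ii) give
\begin{align}\label{eq.smooth}
 0\le c_i(\by,\bo)-c_i(2\bv,\bo)\le8\beta\omega_i,\qquad[\mathbf H(\by)\bv]_i\le16\beta\omega_i .
\end{align}
Define $\by(\bu)$ by clipping $u_i$ to $[v_i/2,2v_i]$ on $S$, and by setting $y_i=2v_i$ on $N$.

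Alg.~\ref{alg.dir} maintains caps $\bb$ and the separable model
\[
 V(\bw;\ba)=\ip\ba{\bw\wedge2\bv}+B(\bw),\qquad B(\bw)=\sum_iB_i(w_i),\qquad\bo\le\bw\le\bb .
\]
Each $B_i$ is continuous and vanishes on $[0,2v_i]$. It is extended linearly whenever $b_i$ is doubled.

\begin{algorithm}[h]
\caption{Direction}\label{alg.dir}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\bb=2\bv$, $\bu_0=\bv$; compute $\bc^+(2\bv,\bo)$ once
\For{pass $j=0,1,\dots,J-1$}
\State $\ba_j=\bc^+(\by(\bu_j),\bo)_S+\bc^+(2\bv,\bo)_N$
\Repeat
\State $\bw=\argmax\{V(\bw;\ba_j)-\D(\bw,\bv):\bw\in\X_\epsilon,\ \bw\le\bb\}$, \ $A=\{i:w_i=b_i\}$
\State Double $b_i$ for all $i\in A$, then compute $\bc^-(\bo,2\bb)$
\State For $i\in A$, extend $B_i$ to $[b_i/2,b_i]$, with slope the least $c_i^-$ computed in Line 6 so far
\Until{$A=\emptyset$}
\State $\bu_{j+1}=\bw$
\EndFor
\end{algorithmic}
\end{algorithm}

We have $\ba_j\ge\bc(2\bv,\bo)\ge\bc(\bo,4\bv)$, so $V(\cdot;\ba_j)$ is concave and nondecreasing. When the caps are $\bb$, all slopes of its $i$th term $V_i$ lie in
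\begin{align}\label{eq.slopes}
 \big[c_i(\bo,2\bb)-\eta\omega_i,\ \kappa\omega_i/h\big].
\end{align}
By Lemma \ref{lem.subs}, the sets $A$ shrink within a pass. Caps start at $2\epsilon/d$ or more, and a cap above $1$ is never attained. Each pass thus has at most $\ell$ doublings, and Alg.~\ref{alg.dir} takes $\cO(\ell^2)$ rounds.

From now on, $\bb$ denotes the final caps, and
\[
 \bu=\bu_J,\qquad\ba=\ba_{J-1},\qquad\by=\by(\bu),\qquad D=\D(\bu,\bv).
\]
No cap is attained when a pass ends. By concavity, $\bu_{j+1}$ therefore maximizes $V(\cdot;\ba_j)-\D(\cdot,\bv)$ under the final caps as well.

\begin{lemma}\label{lem.fix}
We have $|a_i-c_i(\by,\bo)|=\cO(\epsilon)\omega_i$ for $i\in S$, and $\|(\bu_j-\frac32\bv)_+\|_\omega=\cO(D+\eta W)$ for $1\le j\le J$.
\end{lemma}
\begin{proof}
Define
\[
 \rho(\bw,\bw')^2=\sum_i\omega_i\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2,\qquad\|\bq\|_*^2=\sum_i\frac{v_iq_i^2}{\omega_i},\qquad\rho_j=\rho(\bu_{j+1},\bu_j).
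\]
Recall that $\rho^2\le\D$ and $\D(\bw,\bw')+\D(\bw',\bw)\ge4\rho(\bw,\bw')^2$. Apply \eqref{eq.three} to $\bu_j$ and to $\bu_{j+1}$, and add. For $j\ge1$ this gives
\[
 4\rho_j^2\le\ip{\ba_j-\ba_{j-1}}{\bu_{j+1}\wedge2\bv-\bu_j\wedge2\bv}\le\sqrt8\,\|\ba_j-\ba_{j-1}\|_*\,\rho_j .
\]
Let $\bq=\by(\bu_j)-\by(\bu_{j-1})$, which is supported on $S$. Let $\mathbf H$ be the average of $\mathbf H(\cdot)$ over the segment between these two points. By Cauchy--Schwarz, $[\mathbf H\bq]_i^2\le[\mathbf H\bv]_i\sum_lH_{il}q_l^2/v_l$. Symmetry and \eqref{eq.smooth} then give
\begin{align}\label{eq.schur}
 \big\|\big(\bc(\by(\bu_j),\bo)-\bc(\by(\bu_{j-1}),\bo)\big)_S\big\|_*^2\le(16\beta)^2\sum_l\frac{\omega_lq_l^2}{v_l}\le8(16\beta)^2\rho_{j-1}^2 .
\end{align}
Since $32\beta=1/4$, we obtain $\rho_j\le\rho_{j-1}/4+\cO(\eta\sqrt W)$. Hence $\rho_j\le4^{-j}\rho_0+\cO(\eta\sqrt W)$, where $\rho_0^2\le2W$.

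In particular $\rho_{J-1}=\cO(\eta\sqrt W)$, and \eqref{eq.schur} with $j=J$ gives $\|(\ba-\bc(\by,\bo))_S\|_*=\cO(\eta\sqrt W)$. The first claim follows because $v_i\omega_i\ge\epsilon W/(9d^2)$.

By the triangle inequality, $|\rho(\bu_j,\bv)-\rho_0|\le\rho_0/3+\cO(J\eta\sqrt W)$ for all $j\ge1$. Comparing $j$ with $J$ gives $\rho(\bu_j,\bv)^2=\cO(D+\eta W)$. The second claim follows from $(x-\frac32)_+=\cO((\sqrt x-1)^2)$.
\end{proof}

The exceptional coordinates and their weight are
\[
 X=N\cup\{i:u_i\notin(v_i/2,2v_i)\},\qquad E=\|(\bu+\bv)_X\|_\omega .
\]
Let $\Phi^*$ be the largest value of $\Phi$ among all points computed in Line 5.

\begin{lemma}\label{lem.model}
There is an absolute constant $C$ such that
\[
 Y:=\Phi^*-V(\bu;\ba)-m(\by,\bo)+\kappa E+C\epsilon W\ge0 .
\]
Moreover, whenever caps $\bb'$ are doubled on a set $A$,
\[
 h\ip{\bc(\bo,2\bb')}{\bb_A'}\le\cO(h)(Y+W)+\cO(\kappa)(D+\eta W).
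\]
\end{lemma}
\begin{proof}
Let $2\bv=\bb^0\le\bb^1\le\cdots$ be the successive caps, and let $\bo\le\bw\le\bb$. Since $\nabla\Phi$ is nonincreasing, Lemma \ref{lem.avg}(i) gives
\[
 \Phi(\bw)-\Phi(\bw\wedge2\bv)\ge\sum_l\ip{\bc(\bo,2\bb^{l+1})}{\bw\wedge\bb^{l+1}-\bw\wedge\bb^l}\ge B(\bw).
\]
By \eqref{eq.Phi}, every $\by'\ge\bw\wedge2\bv$ thus satisfies
\begin{align}\label{eq.real}
 \Phi(\bw)\ge\ip{\bc(\by',\bo)}{\bw\wedge2\bv}+B(\bw)+m(\bw\wedge2\bv,\bo).
\end{align}
Take $\bw=\bu$ and $\by'=\by$. By Lemma \ref{lem.fix} on $S$ and monotonicity on $N$, we have $\bc(\by,\bo)\ge\ba-\cO(\epsilon)\bom$. Also $\|\by-\bu\wedge2\bv\|_\omega\le2E$, so \eqref{eq.scale} and $\int s\psi=1/2$ give $m(\by,\bo)-m(\bu\wedge2\bv,\bo)\le\kappa E$. This proves $Y\ge0$.

Now consider a doubling in pass $j$, caused by the point $\bw$. Write $\ba'=\ba_j$ and $\bu'=\bu_{j+1}$. By Lemma \ref{lem.subs}, $\bu'\le\bw$ outside $A$. On $A$ we have $w_i=b_i'$ and $b_i'-\frac32v_i\ge b_i'/4$. Hence \eqref{eq.slopes} gives
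\begin{align*}
 V(\bw;\ba')-V(\bu';\ba')&\ge\sum_{i\in A}\big[V_i(b_i')-V_i(\tfrac32v_i)\big]-\frac\kappa h\|(\bu'-\tfrac32\bv)_+\|_\omega\\
 &\ge\frac14\ip{\bc(\bo,2\bb')}{\bb_A'}-\eta W-\cO(\kappa/h)(D+\eta W).
\end{align*}
We bound the left side from above. By \eqref{eq.smooth}, both $\ba$ and $\ba'$ lie between $\bc(2\bv,\bo)$ and $\bc(2\bv,\bo)+\bom$. So \eqref{eq.real} with $\by'=2\bv$ gives $V(\bw;\ba')\le\Phi^*+W$. The optimality of $\bu'$ gives
\[
 V(\bu';\ba')\ge V(\bu;\ba')-D\ge V(\bu;\ba)-D-W .
\]
Finally, $\Phi^*-V(\bu;\ba)\le Y+m(\by,\bo)\le Y+\kappa W$. Multiply by $h$ and use $h\le\kappa$.
\end{proof}

\subsection{Finding the shift}

The model values new mass at about $\bc(\bo,2\bb)$, which may be far below $\bc(\by,\bo)$. The shift closes this gap. With $\by$ fixed, write
\[
 \bc(\bz)=\bc(\by,\bz),\quad\bD(\bz)=\bc(\bo)-\bc(\bz)\ge\bo,\quad\Lambda(\bz)=\ip\by{\bD(\bz)\wedge\bom},\quad\bz_0=2\bb-4\bv .
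\]
Note that $\bc=\nabla G$ for $G(\bz)=\int\frac{\psi(s)}{1+s}\phi(s\by+(1+s)\bz)\,ds$. Let $K_0=243\ge\int_0^8(1+a)^2da$.

\begin{lemma}\label{lem.shift}
In $\cO(\ell)$ rounds one can find $\bz\ge\bz_0$ such that
\[
 \bc(\by,\bz)\le\bc(\bo,2\bb)+2\alpha\bom,\qquad\|\bz-\bz_0\|_\omega=\cO(\ell)\big(\Lambda(\bz)+\eta W\big).
\]
\end{lemma}
\begin{proof}
Start with $C_{-1}=\emptyset$ and $A_{-1}=\{1,\dots,d\}$. For $j=0,1,\dots$, set
\begin{align*}
 C_j&=C_{j-1}\cup[\bD(\bz_j+8\by)\succ1],\\
 \bp_j&=\bz_j+8\by_{C_j},\\
 A_j&=A_{j-1}\cap[\bc(\bp_j)-\bc(\bz_0+8\by)\succ\alpha].
\end{align*}
Compute $\Lambda_j$ with $8\eta W\le\Lambda_j-\Lambda(\bp_j)\le16\eta W$. Then let $\bz_{j+1}=\bz_j+\bq_j$, where
\[
 \bq_j=\by_{C_j}+\frac{8K_0\Lambda_j}{\alpha|A_j|}\sum_{i\in A_j}\frac{\be_i}{\omega_i}.
\]
The last term is omitted if $A_j=\emptyset$. The points $\bp_j$ increase, so we can take $\Lambda_j$ nondecreasing. Return $\bz=\bp_j$ for the first $j$ with $A_j=\emptyset$ and $\Lambda_{j+1}\le2\Lambda_j$.

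We first prove that
\begin{align}\label{eq.sym}
 \big\langle\bq_j,\big(\bc(\bp_{j+1})-\bc(\bz_j+8\by)\big)_+\big\rangle\le2K_0\Lambda_{j+1}.
\end{align}
Let $U$ be the complement of $C_{j+1}$, and let $\bp=\bz_j+8\by_{C_{j+1}}$, so that $\bp_{j+1}=\bp+\bq_j$. By monotonicity of $\bc$, the left side of \eqref{eq.sym} is at most
\begin{align*}
 &\int_0^1\ip{\bq_j}{\bc(\bp+\sigma\bq_j)-\bc(\bp+8\by_U+\sigma\bq_j)}\,d\sigma\\
 &\quad\stackrel{(a)}=\int_0^8\ip{\by_U}{\bc(\bp+a\by_U)-\bc(\bp_{j+1}+a\by_U)}\,da\\
 &\quad\stackrel{(b)}\le\int_0^8\ip{\by_U}{\bc(a\by)-\bc(a\by+\bp_{j+1})}\,da
 \stackrel{(c)}\le K_0\ip{\by_U}{\bD(\bp_{j+1})}.
\end{align*}
Here (a) holds because both sides equal $G(\bp+\bq_j)-G(\bp)-G(\bp+\bq_j+8\by_U)+G(\bp+8\by_U)$; (b) is monotonicity; and (c) is Lemma \ref{lem.avg}(iv). On $U$ we have $\bD(\bp_{j+1})\le\bD(\bz_{j+1}+8\by)\le2\bom$. This proves \eqref{eq.sym}.

For $i\in A_{j+1}$, the $i$th entry of the positive part in \eqref{eq.sym} exceeds $\alpha\omega_i$. So $\Lambda_{j+1}\le2\Lambda_j$ implies $|A_{j+1}|\le|A_j|/2$. Since $8\eta W\le\Lambda_j\le3W$, the opposite inequality $\Lambda_{j+1}>2\Lambda_j$ holds only $\cO(\ell)$ times. The procedure therefore stops at some $j=\cO(\ell)$.

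For $i\in C_j$ we have $\Delta_i(\bz_j+8\by)>\omega_i$, and so
\[
 \omega_i\le\min\{\Delta_i(\bp_{j+1}),\omega_i\}+\big(c_i(\bp_{j+1})-c_i(\bz_j+8\by)\big)_+ .
\]
Multiplying by $y_i$, summing and using \eqref{eq.sym} gives $\|\by_{C_j}\|_\omega\le(1+2K_0)\Lambda_{j+1}$. At the stopping index this is $\cO(\Lambda_j)$. By monotonicity, $\|\bq_l\|_\omega=\cO(\Lambda_j)$ for all $l<j$, which proves the norm bound.

Finally, $A_j=\emptyset$ gives $\bc(\bp_j)\le\bc(\bz_0+8\by)+2\alpha\bom$. As $\bz_0+8\by\ge2\bb$, we have $\bc(\by,\bz_0+8\by)\le\bc(\bo,2\bb)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.step}}
\begin{proof}
Take $\bz$ from Lemma \ref{lem.shift}, and put $\bar\bc=\bc^+(\by,\bz)$ and $\Lambda=\Lambda(\bz)$. Let $\bar\bu$ be the point of Line 5 of Alg.~\ref{alg.dir} with the largest estimated $\Phi$, so that $\Phi(\bar\bu)\ge\Phi^*-2\eta W$. Let $\Psi(\bc)=\max_{\bw\in\X_\epsilon}\{\ip\bc\bw-\D(\bw,\bv)\}$.

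\textit{The regularized maximum.} Since $\bu$ attains no cap, it attains $\Psi(\tilde\bc)$ for some supergradient $\tilde\bc$ of $V(\cdot;\ba)$ at $\bu$. Concavity gives $\ip{\tilde\bc}\bu\le V(\bu;\ba)$. By \eqref{eq.exp},
\[
 \Psi(\bar\bc)\le V(\bu;\ba)-D+\sum_iT_i,\qquad T_i=\omega_iu_i\big(e^{(\bar c_i-\tilde c_i)/\omega_i}-1\big).
\]
Note that $\tilde c_i=a_i$ when $u_i<2v_i$. There are three cases.

\textit{Case 1: $u_i\notin(v_i/2,2v_i)$.} By \eqref{eq.slopes} and Lemma \ref{lem.shift}, $\bar c_i-\tilde c_i\le3\alpha\omega_i$. So $T_i\le\omega_iu_i/256$, while the $i$th term of $D$ is at least $\omega_i(u_i+v_i)/10$.

\textit{Case 2: $i\in N$ and $u_i\in(v_i/2,2v_i)$.} Here $a_i\ge c_i(2\bv,\bo)>c_i(\bo,2\bb)+\beta\omega_i$. So $\bar c_i-\tilde c_i\le-\beta\omega_i/2$ and $T_i\le-\beta\omega_iu_i/4$.

\textit{Case 3: $i\notin X$.} Here $u_i=y_i$, and Lemma \ref{lem.fix} gives $\bar c_i-\tilde c_i\le-\Delta_i(\bz)+\cO(\epsilon)\omega_i$. So $T_i\le-\frac12y_i\min\{\Delta_i(\bz),\omega_i\}+\cO(\epsilon)\omega_iu_i$.

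The coordinates in $X$ contribute at most $2E$ to $\Lambda$. Hence, for an absolute constant $\gamma>0$,
\begin{align}\label{eq.gain}
 \Psi(\bar\bc)\le V(\bu;\ba)-\gamma(D+E+\Lambda)+\cO(\epsilon W).
\end{align}

\textit{The cost of the shift.} By Lemma \ref{lem.avg}(iii), $m(\by,\bz)-m(\by,\bo)\le2h(G(\bz)-G(\bo))$. We split
\[
 G(\bz)-G(\bo)=\big[G(\bz)-G(\bz_0)\big]+\int_0^8\ip\by{\bc(a\by)-\bc(a\by+\bz_0)}\,da+\big[G(8\by+\bz_0)-G(8\by)\big].
\]
The first term is at most $\frac\kappa{2h}\|\bz-\bz_0\|_\omega$, which Lemma \ref{lem.shift} bounds. By Lemma \ref{lem.avg}(iv), the second is at most $K_0\ip\by{\bD(\bz)}$. This is at most $K_0\kappa\Lambda/h$, because $h\bD\le\kappa(\bD\wedge\bom)$ by \eqref{eq.scale}. Since $8\by\ge4\bv$, the third is at most
\[
 G(2\bb)-G(4\bv)\le2\sum\ip{\bc(\bo,2\bb')}{\bb_A'},
\]
where the sum runs over the $\cO(\ell^2)$ doublings. With Lemma \ref{lem.model}, we obtain
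\begin{align}\label{eq.cost}
 m(\by,\bz)-m(\by,\bo)\le\cO(h\ell^2)(Y+W)+\cO(\kappa\ell^2)(D+\Lambda+\eta W).
\end{align}

Adding \eqref{eq.gain} and \eqref{eq.cost}, and using the definition of $Y$, gives
\[
 \Psi(\bar\bc)+m(\by,\bz)-\Phi^*\le-\big(1-\cO(h\ell^2)\big)Y-\big(\gamma-\cO(\kappa\ell^2)\big)(D+E+\Lambda)+\cO(h\ell^2+\epsilon)W .
\]
Since $h\ell^2\le\kappa\ell^2=c_1$, the first two terms are nonpositive once $c_1$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm.acc}}
\begin{proof}
Throughout, $t_k<1$ and $\bx_k\in t_k\X$, so $0\le r(\bx_k)\le f^*$. Define
\[
 \bx^\circ=\tfrac\epsilon d\one+(1-\epsilon)\bx^*\in\X_\epsilon,\qquad\mathcal E_k=e^{t_k}r(\bx_k)+\D(\bx^\circ,\bv_k).
\]
Fix an iteration, and condition on everything before the draw of $s$. First ignore the truncation in Line 5 of Alg.~\ref{alg.acg}. Since $\E e^{hs}=1+h/2$, \eqref{eq.cut} and \eqref{eq.Phi} give
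\[
 \E\big[e^{t_k+hs}r(\bx_k+hs\bar\bu)\big]-e^{t_k}r(\bx_k)\le m(\by,\bz)+\ip{\bc(\by,\bz)}{\bx^*}-\Phi(\bar\bu).
\]
We have $\ip{\bc(\by,\bz)}{\bx^*}\le9eMh$. Together with \eqref{eq.three}, this implies
\[
 \ip{\bc(\by,\bz)}{\bx^*}\le\Psi(\bar\bc)+\D(\bx^\circ,\bv_k)-\D(\bx^\circ,\bv_{k+1})+\cO(h\epsilon f^*).
\]
Because $r(\bx_k)\ge0$ and $\phi(s\bar\bu)\le9eMhs$, the truncation adds at most
\[
 \int_{1/h_0}^\infty(h\psi-\psi')\,\phi(s\bar\bu)\,ds=\cO(Mhh_0^2)=\cO(h\epsilon f^*).
\]
Now apply Lemma \ref{lem.step}, noting that $\ell^2W=\cO(\epsilon f^*)$. With $h_k=h_0(1-t_k)$,
\[
 \E\,\mathcal E_{k+1}\le\E\,\mathcal E_k+\cO(\epsilon f^*)\,\E h_k+\cO(\epsilon W).
\]

The variable $s$ lies in $[1,2]$ with probability at least an absolute constant $c_2>0$. So $\E(t_{k+1}-t_k)\ge c_2\E h_k$, which gives $\sum_k\E h_k\le1/c_2$ and $\E(1-t_K)\le(1-c_2h_0)^K$. Choose $K=\lceil\ln(1/\epsilon)/(c_2h_0)\rceil$. Then $\E(1-t_K)\le\epsilon$ and $K\epsilon W=\cO(\epsilon f^*)$. Also $\D(\bx^\circ,\bv_0)=\cO(\ell W)=\cO(\epsilon f^*)$. By Lemma \ref{lem.warm},
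\[
 e\,\E\,r(\bx_K)\le\E\,\mathcal E_K+e\epsilon f^*\le(1+\cO(\epsilon))f^* .
\]
The number of rounds is $\cO(K\ell^2)=\cO(\ell^5/\sqrt\epsilon)$.
\end{proof}

\section{Proofs of the lower bounds}

Let $\tau=R^{-3}$, $q=R^6$ and $n=q^{10}$. The ground set is divided into blocks $j$, and each block into $n$ cells $(i,j)$. For $j=1,\dots,R$, a hidden vector $\xi_j$ has independent uniform entries $\xi_j(i)$, while $\xi_0$ is public. These vectors designate $q$ \textit{good} elements in each cell. The planted set $O$ contains one uniformly random good element from each cell.

The \textit{mass} of a set $S$ in a class of elements is the size of their intersection divided by $n$. Let $t_j$ be its mass in block $j$, and $o_j$ its mass in the part of $O$ in that block. Let $P(o)$ equal $e^{-o}$ for $o\le2\tau$, and $e^{-2\tau}(1+2\tau-o)$ for $2\tau\le o\le1$. This function is convex, decreasing and positive, with $P(1)\le2\tau$. Both objectives have the form
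\[
 g(S)=1-\frac1R\sum_{j=1}^R\max\{Z_j(S),\tau\}.
\]
Each $Z_j$ will be nonincreasing and supermodular, with $Z_j(\emptyset)=1$ and $Z_j(O)=P(1)$. Truncation preserves monotone submodularity, so $g$ is monotone and submodular. The set $O$ will be feasible, so $f^*\ge1-2\tau$. We write $\bar Z_j$ for the function obtained from $Z_j$ by treating $O$ as empty.

\subsection{The two instances}

\textit{Paths.} For each $i$, take a graph with layers $0,\dots,R$. Layers $0$ and $R$ are single vertices, and the others have $q$ vertices. For $1\le j\le R$, cell $(i,j)$ consists of the edges $(a,b,l)\in\{1,\dots,q\}^3$ from vertex $a$ of layer $j-1$ to vertex $b$ of layer $j$. For $j=1$ only $a=1=\xi_0(i)$ occurs, and for $j=R$ the index $b$ is just a label. Connect these $n$ graphs in series.

An edge with $a=\xi_{j-1}(i)$ is good if $b=\xi_j(i)$, and \textit{bad} otherwise. With $b_j$ the bad mass in block $j$, put
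\[
 Z_j=P(o_j)\,e^{-(t_j-b_j-o_j)}\,e^{-\min\{b_j,\tau\}},\qquad\text{so that}\qquad\bar Z_j=e^{-t_j+(b_j-\tau)_+}.
\]
This is a product of positive, nonincreasing, convex functions of the masses in disjoint classes. Hence it is nonincreasing and supermodular. Put $T_j=t_j$.

\textit{Partition matroid.} For $0\le j\le R$, cell $(i,j)$ consists of the pairs $(a,l)\in\{\pm1\}\times\{1,\dots,q\}$. For $j=0$ only $a=1=\xi_0(i)$ occurs. Independent sets have at most one element per cell. An element is good if $a=\xi_j(i)$.

Let $z_j$ be the good mass minus the remaining mass in block $j$. For a small constant $0<\mu\le1/4$, define
\[
 T_j=\frac{t_{j-1}+t_j}2,\qquad\delta_j=z_{j-1}-z_j,\qquad o_j^\pm=\Big(\frac12\pm\mu\Big)o_{j-1}+\Big(\frac12\mp\mu\Big)o_j .
\]
Thus $o_j^\pm\le1$ is the contribution of $O$ to $T_j\pm\mu\delta_j$, a linear form whose coefficients lie in $[1/4,3/4]$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put
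\[
 Z_j=\frac12\sum_\pm P(o_j^\pm)\,e^{-(T_j\pm\mu\delta_j-o_j^\pm)}-e^{-T_j}\big(\cosh(\mu\delta_j)-1\big)\,\chi\Big(\frac{\delta_j}\tau\Big)\,\chi\Big(\frac{o_{j-1}+o_j}\tau\Big).
\]
View $Z_j$ as a function of the planted, other good, and remaining masses in the two blocks. The first term has nonpositive and nondecreasing partial derivatives. On the support of the second term, the first equals $e^{-T_j}\cosh(\mu\delta_j)$. There its first partials are at most $-e^{-T_j}/4$, and its second partials are at least $e^{-T_j}/16$. The first and second partials of the second term are $\cO(\mu^2)e^{-T_j}$, uniformly in $\tau$. So $Z_j$ is nonincreasing and supermodular when $\mu$ is small. Moreover, $\bar Z_j=e^{-T_j}$ if $|\delta_j|\le\tau$, and in general
\[
 \bar Z_j\ge e^{-T_j}\big(1+\mu^2\delta_j^2/2-\cO(\tau^2)\big).
\]

\subsection{One layer per round}

Let $g^{(l)}$ be obtained from $g$ by replacing $Z_j$ with $\bar Z_j$ for $j\le l$, and with $e^{-T_j}$ for $j>l$. It depends only on $\xi_0,\dots,\xi_l$.

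\begin{lemma}\label{lem.hide}
Let $1\le l\le R$, and let $S$ depend only on $\xi_0,\dots,\xi_{l-1}$ and independent randomness. In both instances, $g(S)=g^{(l)}(S)$ except with probability $\cO(R)\,e^{-q^3/128}$.
\end{lemma}
\begin{proof}
Cells have at most $q^3$ elements. By Hoeffding's inequality, each of the quantities below deviates from its conditional mean by more than $\tau/8$ with probability at most $2e^{-q^3/128}$. Assume that none does, and recall that $q=\tau^{-2}$.

First condition on all $\xi_j$. Then each $o_j$ is at most $\tau/8$ plus $1/q$ times the good mass in block $j$. For paths, if $t_j-b_j\le1/(8\tau)$, then $o_j\le\tau$ and $Z_j=\bar Z_j$. Otherwise both are at most $e^{-(t_j-b_j)/2}\le\tau$. For the matroid, if $T_j\le1/(8\tau)$, then $o_{j-1}+o_j\le\tau$ and $Z_j=\bar Z_j$. Otherwise both are at most $e^{-T_j/4}\le\tau$. In all cases, $\max\{Z_j,\tau\}=\max\{\bar Z_j,\tau\}$.

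Next let $j>l$, so that $S$ is independent of $\xi_{j-1}$ and $\xi_j$. For the matroid, $|\delta_j|\le\tau$, so $\bar Z_j=e^{-T_j}$. For paths, $b_j\le t_j/q+\tau/8$. If $t_j\le1/(8\tau)$, then $\bar Z_j=e^{-t_j}$. Otherwise both are at most $\tau$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm.lbgen} and \ref{thm.lbmat}}
\begin{proof}
Fix the random bits of the algorithm. Consider the run in which round $l$ is answered by $g^{(l)}$. By induction, the queries of round $l$ depend only on $\xi_0,\dots,\xi_{l-1}$. By Lemma \ref{lem.hide} and a union bound, this run agrees with the true one except with probability $o(\tau)$. Its output $\bx$ is independent of $\xi_R$ and $O$.

By monotonicity, we may raise $\bx$ to a convex combination of source--sink paths, or of bases. Then $\bx$ has mass $t_j=1$ in every block. Round $\bx$ independently to a set $S$. Except with probability $o(\tau)$, we have $g(S)=g^{(R)}(S)$ by Lemma \ref{lem.hide}, and all masses of $S$ are within $\tau$ of those of $\bx$ by Hoeffding's inequality. Each $\bar Z_j$ is $\cO(1)$-Lipschitz in the masses. Hence
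\[
 \E f(\bx)\le1-\frac1R\sum_j\E\bar Z_j(\bx)+\cO(\tau).
\]

\textit{Paths.} Let $\varphi_j$ be the mass of $\bx$ on the edges of block $j$ with $b=\xi_j(i)$, and let $\varphi_0=1$. Flow conservation gives $b_j\ge\varphi_{j-1}-\varphi_j$. Since $\bx$ is independent of $\xi_R$, we have $\varphi_R\le1/2$ except with probability $o(\tau)$. On that event $\sum_jb_j\ge1/2$, and
\[
 \frac1R\sum_j\bar Z_j(\bx)\ge\frac1e\Big(1+\frac1{2R}-\tau\Big).
\]

\textit{Partition matroid.} Here $z_0=1$, while $z_R\le1/2$ except with probability $o(\tau)$. On that event $\sum_j\delta_j\ge1/2$, so $\sum_j\delta_j^2\ge1/(4R)$ and
\[
 \frac1R\sum_j\bar Z_j(\bx)\ge\frac1e\Big(1+\frac{\mu^2}{8R^2}-\cO(\tau^2)\Big).
\]

Recall that $\tau=R^{-3}$ and $f^*\ge1-2\tau$. Averaging over the random bits, and then fixing a worst choice of $\xi_1,\dots,\xi_R$ and $O$, proves both theorems.
\end{proof}

\end{document}
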